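\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Sharp Wasserstein rates in the plane]{Sharp Wasserstein Rates for i.i.d.\ samples in the plane via $W^{-1,p}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be any probability measure on $\R^2$ with a finite $p$-th moment, and let $\mu_N$ be its empirical measure. For every $N$ we determine $\E W_p^p(\mu_N,\mu)$, up to constants depending only on $p$, in terms of an optimally weighted negative Sobolev norm of point masses. For $p=1$ this gives a necessary and sufficient condition for the rate $N^{-1/2}$. For every $p>1$ the same formula fails in $\R^3$. The main step is an $L^1$ version of Thomson's principle for planar electrical networks.
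\end{abstract}
\maketitle

\section{Introduction.}

\subsection{Main Results}
Fix $p\in[1,\infty)$ and a probability measure $\mu$ on $\R^d$ with a finite $p$-th moment. Let $\mu_N$ be the empirical measure of $N$ independent samples from $\mu$, and put
\[
\cW_{N,p}(\mu)=\bigl(\E W_p^p(\mu_N,\mu)\bigr)^{1/p}.
\]
A standard way to bound this is to regularize and then estimate a negative Sobolev norm. We prove that in the plane this method, once optimized, gives the correct order for \emph{every} measure and \emph{every} sample size.

A \emph{network} consists of points $y_1,\dots,y_N\in\R^d$ and a symmetric nonnegative matrix $\kappa$ with row sums at most $1$. Write $\nu=\frac1N\sum_i\delta_{y_i}$ and $d_{ij}=|y_i-y_j|$. For a scalar or vector valued array $U$, set
\[
\|U\|_{p,\kappa}^p=\frac1N\sum_{i<j}\kappa_{ij}d_{ij}^p|U_{ij}|^p .
\]
The \emph{step length} of the network is $\ell_p(\kappa)=\|1\|_{p,\kappa}$. The negative Sobolev norm of a scalar or vector valued measure on these points is
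\[
\Bigl\|\frac1N\sum_i m_i\delta_{y_i}\Bigr\|_{W^{-1,p}(\kappa)}
=\inf\Bigl\{\|U\|_{p,\kappa}: U_{ij}=-U_{ji},\ \sum_j\kappa_{ij}U_{ij}=m_i\Bigr\}.
\]
Let $(\be_i)$ be the standard basis of $\R^N$, and let $\Pi$ be the orthogonal projection onto vectors with zero sum. The measure $\boldsymbol\delta=\frac1N\sum_i(\Pi\be_i)\delta_{y_i}$ has the centered point masses $(\delta_{y_k}-\nu)/N$ as its coordinates. Define the deterministic quantity
\begin{equation}\label{e:R}
\cR_{N,p}(\mu)=\inf_{y,\kappa}\Bigl\{W_p(\mu,\nu)+\ell_p(\kappa)+\|\boldsymbol\delta\|_{W^{-1,p}(\kappa)}\Bigr\}.
\end{equation}

\begin{theorem}\label{t:main}
For each $p\in[1,\infty)$ there are $c_p,C_p\in(0,\infty)$ such that
\[
c_p\,\cR_{N,p}(\mu)\le\cW_{N,p}(\mu)\le C_p\,\cR_{N,p}(\mu)
\]
for every $N\ge1$ and every probability measure $\mu$ on $\R^2$ with a finite $p$-th moment.
\end{theorem}

\begin{remark}
For $p=2$ the formula is spectral. Suppose the $y_i$ are distinct and the network is connected. Then the square of the last term in \eqref{e:R} is $\frac1N\sum_k\lambda_k^{-1}$, where the $\lambda_k$ are the nonzero eigenvalues of the graph Laplacian with conductances $\kappa_{ij}/d_{ij}^2$.
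\end{remark}

For $p=1$ we obtain a criterion for the parametric rate. Let
\[
J(\mu)=\sup_F\ \tr\sqrt{\Cov_\mu F},
\]
where $F$ ranges over bounded $1$-Lipschitz maps into Euclidean spaces of any dimension.

\begin{theorem}\label{t:param}
There are absolute constants $c,C>0$ such that every probability measure $\mu$ on $\R^2$ with a finite first moment satisfies
\[
cJ(\mu)\le\liminf_{N\to\infty}\sqrt N\,\E W_1(\mu_N,\mu)\le\sup_N\sqrt N\,\E W_1(\mu_N,\mu)\le CJ(\mu).
\]
In particular, $\E W_1(\mu_N,\mu)=O(N^{-1/2})$ if and only if $J(\mu)<\infty$.
\end{theorem}

The upper bound in Theorem~\ref{t:main} holds in every dimension. The lower bound does not.

\begin{theorem}\label{t:3d}
For every $p>1$ and $A<\infty$ there is a finitely supported probability measure $\mu$ on $\R^3$ with $\cR_{N,p}(\mu)\ge A\,\cW_{N,p}(\mu)>0$ for all large $N$.
\end{theorem}

We do not settle whether the lower bound holds for $p=1$ in a fixed dimension $d\ge3$.

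\subsection{Motivation and literature review}
Iyer and Venkatraman~\cite{IV} study $\mu_N-\mu$ in negative Sobolev spaces without regularity assumptions on $\mu$. Their estimates consist of a regularization error and the norm of a regularized point mass. They point out that sharp Wasserstein rates for general distributions are unknown, and that their own bounds cannot have matching lower bounds. Formula~\eqref{e:R} has the same shape as their estimates, but the norm is adapted to $\mu$. This is what makes a matching lower bound possible.

On the line the problem is well understood, since optimal transport is explicit there~\cite{GZ,dBGM,BL19}. For instance, $\E W_1(\mu_N,\mu)=O(N^{-1/2})$ exactly when the distribution function $F_\mu$ satisfies $\int\sqrt{F_\mu(1-F_\mu)}<\infty$. Theorem~\ref{t:param} is a planar counterpart.

The plane is the critical dimension. Ajtai, Koml\'os and Tusn\'ady~\cite{AKT} found the rate $\sqrt{\log N/N}$ for the uniform measure. Talagrand~\cite{Tal92} proved the corresponding $W_1$ upper bound for all measures on the square. The link with $H^{-1}$ was proposed in~\cite{CLPS} and developed in~\cite{AST,Pey,BL21}, where the lower bounds rely on regularity of the measure.

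For general measures one has multiscale upper bounds~\cite{DSS,FG}, bounds on the polynomial exponent~\cite{WB}, and measure dependent estimates obtained from tree embeddings~\cite{FMST}. These lose at least logarithmic factors in general, and so cannot detect the effect found in~\cite{AKT}. Generic chaining~\cite{Tal21} is sharp in principle, but leaves one to estimate a functional of the whole Lipschitz ball. In contrast, once the $y_i$ are fixed, \eqref{e:R} is equivalent to a convex program of size polynomial in $N$.

Our proof draws an arbitrary planar network using Tutte's embedding~\cite{Tut}, and lifts it to a convex function by the Maxwell--Cremona construction~\cite{RG}. We then use the Macbeath regions~\cite{Mac} of that function in place of balls. Using convex sections as balls goes back to Caffarelli and Guti\'errez~\cite{CG}, and its relation to Tutte embeddings is studied in~\cite{BCLR}. Here we can make no assumption on the Monge--Amp\`ere measure. We also use the parametric simplex paths of~\cite{GS}, and a stopping rule modeled on the one in~\cite{AKT}.

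\subsection*{Plan of this paper}
Section~\ref{s:main} states an inequality for planar networks (Theorem~\ref{t:thomson}) and deduces Theorems~\ref{t:main} and~\ref{t:param} from it. Section~\ref{s:thomson} proves that inequality, and Section~\ref{s:3d} proves Theorem~\ref{t:3d}. The appendix contains the upper bound in Theorem~\ref{t:main}.

\section{Main results and proofs.}\label{s:main}

Throughout, $c,C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. We write $\|\cdot\|_*$ for the sum of the singular values of a matrix. The divergence of a flow at a vertex is its net outflow.

\begin{theorem}\label{t:thomson}
Let $G$ be a finite connected planar graph with conductances $w_e>0$ and effective resistance $R$. Let $o$ be a vertex, $V_0$ a set of other vertices, and $(\epsilon_x)_{x\in V_0}$ independent uniform signs. Let $u$ be an integrable random flow with divergence $\epsilon_x$ at each $x\in V_0$, and divergence zero outside $V_0\cup\{o\}$. Then
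\begin{equation}\label{e:thomson}
\sum_{x\in V_0}R(x,o)\le C\sum_e\frac{(\E|u_e|)^2}{w_e}.
\end{equation}
\end{theorem}

Thomson's principle gives \eqref{e:thomson} with $\E u_e^2$ in place of $(\E|u_e|)^2$. The improvement says that flows which use each edge rarely, but heavily, have no advantage. We prove it in Section~\ref{s:thomson}, and first draw its consequences.

For a metric $\mathsf d$ and a measure $z$ of total mass zero, let $\|z\|_{\mathsf d}$ be the transport norm $\sup\{\int f\,dz:\operatorname{Lip}f\le1\}$. On a graph with edge lengths $l_e$, it is the least value of $\sum_el_e|u_e|$ among flows with divergence $z$.

\begin{proposition}\label{p:linear}
Let $\mathsf d$ be the path metric of a finite connected planar graph with lengths $l_e>0$. Label $N$ of its vertices $1,\dots,N$. There is an $\R^N$-valued flow $\Theta$, with divergence $\Pi\be_i$ at $i$ and zero elsewhere, such that
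\[
\sum_el_e|\Theta_e|\le C\,\E\|\Pi\epsilon\|_{\mathsf d}.
\]
\end{proposition}

\begin{proof}
By a theorem of Rabinovich~\cite{Rab}, based on~\cite{KPR}, a planar metric admits a $1$-Lipschitz function $f$ with $\sum_{i,j}|f(i)-f(j)|\ge c\sum_{i,j}\mathsf d(i,j)$. To restrict these sums to labeled vertices, attach many short pendant edges to each of them. Choose a labeled vertex $o$ minimizing $\sum_i\mathsf d(i,o)$. Testing against $\pm f$ and using Khintchine's inequality gives $N^{-1/2}\sum_i\mathsf d(i,o)\le C\E\|\Pi\epsilon\|_{\mathsf d}$. Hence
\[
S:=\E\Bigl\|\sum_i\epsilon_i(\delta_i-\delta_o)\Bigr\|_{\mathsf d}\le C\,\E\|\Pi\epsilon\|_{\mathsf d}.
\]

Let $u$ be an optimal flow for the measure on the left, and put $w_e=\E|u_e|/l_e$. The edges with $w_e>0$ connect every labeled vertex to $o$. In this component let $\Theta'$ be the flow whose $i$-th coordinate is the unit current from $i$ to $o$. Theorem~\ref{t:thomson} gives
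\[
\sum_e|\Theta'_e|^2/w_e=\sum_iR(i,o)\le CS.
\]
Since $\sum_ew_el_e^2=S$, Cauchy--Schwarz gives $\sum_el_e|\Theta'_e|\le CS$. Take $\Theta=\Pi\Theta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The upper bound is proved in the appendix. Coupling the samples shows that
\begin{equation}\label{e:stable}
|\cW_{N,p}(\mu)-\cW_{N,p}(\nu)|\le2W_p(\mu,\nu).
\end{equation}
Choose a realization $\nu=\frac1N\sum\delta_{y_i}$ of $\mu_N$ with $W_p(\mu,\nu)\le\cW_{N,p}(\mu)$. Then $M:=\cW_{N,p}(\nu)^p\le3^p\cW_{N,p}(\mu)^p$.

Call an antisymmetric array $\Theta_{ij}\in\R^N$ \emph{admissible} if $\sum_j\Theta_{ij}=\Pi\be_i$. Given $s_1,\dots,s_N>0$, put $c_{ij}=d_{ij}^p+s_i+s_j$. We claim that some admissible $\Theta$ satisfies
\begin{equation}\label{e:claim}
\sum_{i<j}c_{ij}|\Theta_{ij}|\le C_p\Bigl(NM+\sum_is_i\Bigr).
\end{equation}

\emph{Step 1: a planar model for the costs.}
The function $\mathsf h(z)=\min_i(|z-y_i|+s_i^{1/p})$ is positive and $1$-Lipschitz. Start from a square that contains all the $y_i$ and has side at least $\max s_i^{1/p}$. Repeatedly quarter any square $Q$ whose side $l(Q)$ exceeds $\frac1{10}\min_Q\mathsf h$. The final squares satisfy $\mathsf h\asymp l(Q)$ on $3Q$, so the squares $3Q$ have bounded overlap.

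Join two squares that share a boundary segment by an edge of length $l(Q)^p+l(Q')^p$. For each $i$, attach a new vertex $i$ to a square containing $y_i$ by an edge of length $s_i$. This graph is planar. Let $\mathsf d$ be its metric.

On the segment $[y_i,y_j]$ we have $\mathsf h\le D:=d_{ij}+s_i^{1/p}$. The squares meeting this segment form a connected subgraph, and by bounded overlap their sides add up to at most $CD$. Therefore $\mathsf d(i,j)\le C_pc_{ij}$.

Conversely, assign to each square $Q$ an index $i$ with $\dist(Q,y_i)+s_i^{1/p}\le Cl(Q)$, and assign each vertex $i$ to itself. If the endpoints of an edge $e$ are assigned $i$ and $j$, then $c_{ij}\le C_pl_e$. Pushing forward the flow of Proposition~\ref{p:linear} gives an admissible $\Theta$ with $\sum_{i<j}c_{ij}|\Theta_{ij}|\le C_p\E\|\Pi\epsilon\|_{\mathsf d}$.

\emph{Step 2: from signs to samples.}
Let $I_1,\dots,I_N$ be independent uniform indices, let $n_i$ be the number of them equal to $i$, and put $\xi=(n_i-1)_i=\sum_k\Pi\be_{I_k}$. For independent signs $\epsilon'_k$, the vector $\zeta=\sum_k\epsilon'_k\be_{I_k}$ has the same law as $(\epsilon_i|\zeta_i|)_i$. Also $\E|\zeta_i|\ge\mathbf P(n_i=1)\ge1/e$. Jensen's inequality and symmetrization give
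\[
\E\|\Pi\epsilon\|_{\mathsf d}\le e\,\E\|\Pi\zeta\|_{\mathsf d}\le2e\,\E\|\xi\|_{\mathsf d}.
\]
Transport the masses $n_i$ to unit masses by a plan that is optimal for $d_{ij}^p$. Its expected cost for $c_{ij}$ is $NM+2\sum s_i$. Since $\mathsf d(i,j)\le C_pc_{ij}$, this proves \eqref{e:claim}.

\emph{Step 3: duality.}
Consider the set of $(a,b)\in\R\times\R^N$ for which some admissible $\Theta$ has $\sum_{i<j}d_{ij}^p|\Theta_{ij}|\le a$ and $\sum_j|\Theta_{ij}|\le b_i$ for all $i$. It is closed, convex, upward closed, and contained in the nonnegative orthant. It contains $(C_pNM,C_p,\dots,C_p)$, since otherwise a functional with positive coefficients would strictly separate it from this point, contradicting \eqref{e:claim}.

For the corresponding $\Theta$, put $\kappa_{ij}=|\Theta_{ij}|/C_p$ and $U_{ij}=\Theta_{ij}/\kappa_{ij}$, with $0/0=0$. Then $\ell_p(\kappa)^p\le M$ and $|U_{ij}|\le C_p$. All three terms in \eqref{e:R} are therefore at most $C_p\cW_{N,p}(\mu)$.
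\end{proof}

For any map $F$ into a Euclidean space and any admissible $\Theta$, we have
\begin{equation}\label{e:trace}
\sqrt N\,\tr\sqrt{\Cov_\nu F}=\max_{\|O\|\le1}\sum_i\langle OF(y_i),\Pi\be_i\rangle\le\sum_{i<j}|F(y_i)-F(y_j)|\,|\Theta_{ij}|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:param}]
By \eqref{e:trace} and Theorem~\ref{t:main} there are measures $\nu^{(N)}$ with
\[
W_1(\mu,\nu^{(N)})+N^{-1/2}J(\nu^{(N)})\le C\,\E W_1(\mu_N,\mu)+1/N.
\]
Thus $\nu^{(N)}\to\mu$. The first inequality follows because $J$ is weakly lower semicontinuous.

For the last inequality, take the grid of mesh $1/k$ in $[-k,k]^2$. Let $\phi=(\phi_a)$ be its bilinear hat functions, composed with the projection onto the square, and put $\Sigma=\Cov_\mu\phi$. The grid measure $\zeta=\int\phi\,d(\mu_N-\mu)$ can be written as $\Sigma^{1/2}\zeta'$, with $\zeta'$ centered and $\Cov\zeta'\preceq I/N$.

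By convex duality, the cheapest vector valued flow $\Theta$ between grid points with divergence $\Sigma^{1/2}\be_a$ at $a$ has cost
\[
\max_{\operatorname{Lip}F\le1}\sum_a\langle F_a,\Sigma^{1/2}\be_a\rangle\le\max_{\operatorname{Lip}F\le1}\tr\Bigl(\Cov_\mu\sum_a\phi_aF_a\Bigr)^{1/2}\le\sqrt2\,J(\mu).
\]
The scalar flow $\langle\Theta,\zeta'\rangle$ has divergence $\zeta$ and expected cost at most $\sqrt{2/N}\,J(\mu)$. Now let $k\to\infty$.
\end{proof}

\section{Thomson's principle in $L^1$.}\label{s:thomson}

This section proves Theorem~\ref{t:thomson}. Merge parallel edges. Add two vertices $o',o''$, and edges of small conductance carrying no flow, so that $G$ becomes a simple triangulation with outer face $oo'o''$. Let $R(x)$ be the resistance from $x$ to $\{o,o',o''\}$. It suffices to prove \eqref{e:thomson} for $R(x)$, and then send the added conductances to zero.

Place the outer vertices at the corners of a triangle $T$, and extend the coordinates harmonically. Tutte's theorem says that this is a straight line embedding with nondegenerate faces. We identify each edge $e$ with its displacement vector. Harmonicity gives a convex function $\varphi$ on $T$, affine on faces, whose gradient jumps by $w_e|e|$ across each interior edge $e$. See~\cite[Sections 12--13]{RG} for both facts. Set $\varphi=+\infty$ outside $T$.

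For $x$ in the interior of $T$ and a \emph{height} $h>0$, define
\[
K_h(x)=\{v:\varphi(x+v)+\varphi(x-v)-2\varphi(x)\le h\},\qquad r_x(h)=|K_h(x)|/h.
\]
The set $K_h(x)$ is the unit ball of a norm $\|\cdot\|_{x,h}$, and $K_h^\circ(x)$ denotes its polar. We also use the set of slopes
\[
S_h(x)=\{q:\varphi(z)\ge\varphi(x)+q\cdot(z-x)-h\text{ for all }z\}.
\]
For a function $\Phi(z,v)$, put $\mathcal I[\Phi]=\sum_ew_e\int_0^1\Phi(z_e(s),e)\,ds$. Here the sum is over interior edges, and $z_e$ parametrizes $e$ linearly.

\begin{lemma}\label{l:geom}
The following hold.
\begin{enumerate}
\item[(a)] If $h'\le h$, then $K_{h'}(x)\subset K_h(x)\subset(h/h')K_{h'}(x)$.
\item[(b)] If $\|y-x\|_{x,h}\le1/100$, then the norms at $x$ and $y$ agree within a factor $1.03$ at every height at least $h$.
\item[(c)] $\mathcal I\bigl[1_{x+K_h(x)/4}(z)\,\|v\|_{x,h}^2\bigr]\le C/r_x(h)$.
\item[(d)] $S_h(x)-S_h(x)\subset3hK_h^\circ(x)$, and $S_h(x)$ contains a translate of $\frac h6K^\circ_h(x)$.
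\end{enumerate}
\end{lemma}

For $h'\le h$ define
\[
\alpha_x(h',h)=\max_{v\ne0}\frac{\|v\|_{x,h}}{\|v\|_{x,h'}},\qquad
\beta_x(h',h)=\max_{v\ne0}\frac{h'\|v\|_{x,h'}}{h\|v\|_{x,h}},\qquad\sigma_x=\alpha_x\beta_x.
\]
By (a) these are continuous and at most $1$. They are submultiplicative over adjacent intervals of heights, and $\sigma_x(h',h)\ge h'/h$. Replacing both unit balls by John ellipses shows that
\begin{equation}\label{e:ratio}
r_x(h')/r_x(h)\asymp\alpha_x(h',h)/\beta_x(h',h).
\end{equation}

Fix a sufficiently large $h_0$. For each $x\in V_0$ choose heights $h_0>h_1(x)>h_2(x)>\cdots$ with $\sigma_x(h_{n+1},h_n)=1/2$. This is possible because, at a vertex, $K_h(x)$ is $h$ times a fixed body for all small $h$. Put $r_n(x)=r_x(h_n(x))$. This sequence is summable, since $h_{n+1}\le h_n/2$.

We call $(x,n)$ a \emph{checkpoint}, with height $h_n(x)$ and weight $r_n(x)$. We call $[h_{n+1},h_n]$ the $n$-th \emph{block} of $x$. By \eqref{e:ratio} we have $r_x\asymp r_n$ on this block, and
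\begin{equation}\label{e:alpha}
\alpha_x(h_k,h_n)^2\le C\,2^{n-k}\,r_k/r_n\qquad(k\ge n).
\end{equation}

\begin{lemma}\label{l:res}
For every $x\in V_0$ we have $R(x)\le C\sum_nr_n(x)$.
\end{lemma}

Let $\delta\le10^{-3}$ be a small absolute constant, to be fixed in Section~\ref{s:doubling}. The \emph{core}, \emph{support} and \emph{halo} of $(x,n)$ are the sets $x+\lambda K_{h_n}(x)$ with $\lambda=\delta$, $2\delta$ and $10\delta$ respectively. Parts (a) and (b), applied at a common point, give the following engulfing property.
\begin{quote}
(E) If the supports of two checkpoints meet, then the support of the lower one lies in the halo of the higher one. Moreover, the norm of the higher one is at most $1.07$ times the norm of the lower one.
\end{quote}
For $A\subset\R^2$, let $\#A$ denote the number of points of $V_0$ in $A$.

\begin{lemma}\label{l:doubling}
There is an absolute constant $\Lambda$ with the following property. Call a checkpoint \emph{good} if $\#\mathrm{halo}\le\Lambda\,\#\mathrm{core}$. Then the good checkpoints have total weight at least $c\sum_{x,n}r_n(x)$.
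\end{lemma}

We prove the three lemmas after using them.

\subsection{Proof of Theorem~\ref{t:thomson}}
We construct a random test function that correlates with $\epsilon$ and whose gradient obeys a deterministic bound.

\emph{Step 1: building blocks.}
Keep finitely many good checkpoints, carrying at least half of the good weight. For each, use a John ellipse to choose a smooth function $0\le\chi_{x,n}\le1$ that equals $1$ on the core, vanishes outside the support, and satisfies
\[
|\partial_{v_1}\cdots\partial_{v_k}\chi_{x,n}|\le C\prod_i\|v_i\|_{x,h_n}\qquad(k\le3).
\]

Let $x\in V_0$ and let $m$ be a power of two. The \emph{chain} $\pi=(x,m)$ consists of the retained checkpoints $(x,n)$ with $m\le\#\mathrm{core}<2m$. We call $m$ its \emph{size}, and ignore empty chains. The height, halo and support $U_\pi$ of a chain are those of its highest checkpoint. Put
\[
R_\pi=\sum_{n\in\pi}r_n,\qquad t_\pi=mR_\pi,\qquad F_\pi=\sqrt m\sum_{n\in\pi}r_n\chi_{x,n}.
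\]

By (E), the support of a chain of size $m$ meets the supports of fewer than $2\Lambda m$ lower chains of that size. Coloring from lowest to highest splits the chains of size $m$ into $Cm$ families with disjoint supports. For each $m$, keep only the family with the largest $\sum R_\pi$. Lemmas~\ref{l:res} and~\ref{l:doubling} give
\begin{equation}\label{e:W}
W:=\sum_\pi t_\pi\ge c\sum_{x\in V_0}R(x).
\end{equation}

We have $|\partial_vF_\pi(z)|\le C\Gamma_\pi(z,v)$, where
\[
\Gamma_\pi(z,v)=\sqrt m\sum_{n\in\pi}r_n\|v\|_{x,h_n}1_{\mathrm{halo}(x,n)}(z).
\]
By Lemma~\ref{l:geom}(c) and \eqref{e:alpha}, with sums over $n\le k$ in $\pi$,
\[
\mathcal I[\Gamma_\pi^2]\le Cm\sum r_n\,\alpha_x(h_k,h_n)\le Cm\sum2^{(n-k)/2}\sqrt{r_nr_k}\le Ct_\pi.
\]
Hence $\rho=(\sum_\pi\Gamma_\pi^2)^{1/2}$ satisfies $\mathcal I[\rho^2]\le CW$.

\emph{Step 2: correlation with the signs.}
Let $\mathsf M$ be the matrix with columns $F_\pi|_{V_0}$. We have $0\le F_\pi\le\sqrt mR_\pi$, with equality on the right at $m$ or more points of $V_0$, and $\#U_\pi<2\Lambda m$. So the column $\pi$ has norm between $t_\pi$ and $Ct_\pi$. Its normalization $b_\pi$ has entries at most $m^{-1/2}$.

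Chains $\pi'$ of a given size $m'$ have disjoint supports, so
\[
\sum_{\pi'\text{ of size }m'}\langle b_\pi,b_{\pi'}\rangle^2\le\#U_\pi/m'\le2\Lambda m/m'.
\]
Sum this over $m'\ge m$. It follows that the Gram matrix of any $k$ of the $b_\pi$ has trace $k$ and squared Frobenius norm at most $Ck$. It therefore has at least $ck$ eigenvalues above $1/2$.

For $t\in2^{\mathbb Z}$, let $k_t$ be the number of chains with $t\le t_\pi<2t$. We have shown that $\mathsf M$ has at least $ck_t$ singular values above $t/2$. Summing over $t$ gives $\|\mathsf M\|_*\ge cW$.

Choose a contraction $O$ with $\tr(\mathsf MO)=\|\mathsf M\|_*$. Enlarging the probability space, write $\epsilon_x=\operatorname{sign}g_x$ for a standard Gaussian vector $g$. Put $\eta=Og+(I-OO^T)^{1/2}g'$, where $g'$ is an independent standard Gaussian vector. The $\eta_\pi$ are then independent standard Gaussians, and
\begin{equation}\label{e:gain}
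\E\langle\epsilon,\mathsf M\eta\rangle=\sqrt{2/\pi}\,\|\mathsf M\|_*\ge cW.
\end{equation}

\emph{Step 3: stopping.}
Order the chains by decreasing height. Fix a chain $\pi$, of size $m$ and height $H$. Call an earlier chain $\pi'$ \emph{exceptional} if it has a checkpoint of height less than $H$ whose support meets $U_\pi$. Call the other earlier chains \emph{regular}.

There are at most $C$ exceptional chains. Indeed, let $\pi'$ be one, of size $m'$. By (E), the core of the checkpoint in question lies in the halo of $\pi$. So there are at most $2\Lambda m/m'$ exceptional chains of size $m'$. Again by (E), $U_\pi$ lies in the halo of $\pi'$, so $m'\ge m/(2\Lambda)$.

For a regular $\pi'$, let $\gamma_{\pi'}(v)$ be the sum of $\sqrt{m'}\,r_n\|v\|_{x',h_n}$ over those of its checkpoints $(x',n)$ whose supports meet $U_\pi$. Put $\mathsf N_\pi=(\sum\gamma_{\pi'}^2)^{1/2}$, which is either a norm or zero. By (E), $\mathsf N_\pi(v)\le\rho(z,v)$ for all $z\in U_\pi$.

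Let $L$ be a large constant. With $0/0=0$, define successively
\[
Z_\pi=\sum_{\pi'\text{ regular}}\theta_{\pi'}F_{\pi'},\qquad
X_\pi=\sup_{z\in U_\pi,\ v\ne0}\frac{|\partial_vZ_\pi(z)|}{\mathsf N_\pi(v)},\qquad
\theta_\pi=\eta_\pi1_{\{|\eta_\pi|\le L,\ X_\pi\le L\}}.
\]
The $\theta_\pi$ are martingale differences with variance at most $1$.

We claim that $\E X_\pi^2\le C$, independently of $L$. Suppose $\mathsf N_\pi\ne0$, and let $v_1,v_2$ be an Auerbach basis for it, so that $X_\pi\le\sum_i\sup_{U_\pi}|\partial_{v_i}Z_\pi|$. Use affine coordinates in which $U_\pi$ lies between the discs of radii $1$ and $\sqrt2$. By (E), the derivatives of $\partial_{v_i}F_{\pi'}$ of order at most two are bounded by $C\gamma_{\pi'}(v_i)$ on $U_\pi$. Orthogonality gives $\E\|\partial_{v_i}Z_\pi\|^2_{H^2(U_\pi)}\le C$. The embedding $H^2\subset L^\infty$ is uniform over such convex domains, which proves the claim.

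Hence $\mathbf P(\theta_\pi\ne\eta_\pi)\le CL^{-2}$, and $\|\theta_\pi-\eta_\pi\|_{L^2}\le CL^{-1/2}$. Put $f=\sum_\pi\theta_\pi F_\pi$. By \eqref{e:gain} and the bound on the column norms,
\[
\E\sum_{x\in V_0}\epsilon_xf(x)\ge cW-CL^{-1/2}W.
\]
Fix $L$ so that the right side is at least $cW/2$.

Given $z$, let $\pi$ be the last chain with $z\in U_\pi$ and $\theta_\pi\ne0$. If there is none, then $\nabla f(z)=0$. Otherwise $\partial_vf(z)$ is $\partial_vZ_\pi(z)$ plus the contributions of $\pi$ and of its exceptional chains. Since $X_\pi\le L$, we get the deterministic bound
\[
|\partial_vf(z)|\le C\rho(z,v).
\]
Finally, $f$ vanishes on $\partial T$, so
\[
cW\le\E\sum_x\epsilon_xf(x)\le C\sum_e\E|u_e|\int_0^1\rho(z_e(s),e)\,ds
\le C\sqrt W\Bigl(\sum_e\frac{(\E|u_e|)^2}{w_e}\Bigr)^{1/2}.
\]
Together with \eqref{e:W}, this proves \eqref{e:thomson}.\qed

\subsection{Geometry of the sets $K_h$ (Lemma~\ref{l:geom})}
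Translate, and subtract a supporting affine function, so that $x=0$ and $\varphi\ge\varphi(0)=0$. Then $0\le\varphi\le h$ on $K=K_h(0)$. Part (a) follows from convexity.

For (b), let $y=\lambda a$ with $a\in K$ and $0\le\lambda<1$, and let $v\in K$. Then
\[
\varphi(y+(1-\lambda)v)+\varphi(y-(1-\lambda)v)\le2\lambda h+(1-\lambda)h.
\]
By (a), $\|\cdot\|_{y,h}\le\frac{1+\lambda}{1-\lambda}\|\cdot\|_{0,h}$. Apply this again with the two points exchanged. The hypothesis persists at larger heights by (a).

For (c), note that $\int\zeta\,\partial_{aa}\varphi=\mathcal I[\zeta(z)(v\wedge a)^2]$ for smooth $\zeta$ supported inside $T$. Let $\zeta$ be a cutoff adapted to $K$ that equals $1$ on $K/4$. For $a\in K$, two integrations by parts bound the left side by $Ch|K|$. If $a_1,a_2\in K$ maximize $|a_1\wedge a_2|$, then $\|v\|_{0,h}\le C(|v\wedge a_1|+|v\wedge a_2|)/|K|$. This gives (c).

For (d), if $v\in K$ and $q,q'\in S_h$, then $(q-q')\cdot v\le\varphi(v)+\varphi(-v)+2h\le3h$. Conversely, let $\|v\|_{0,h}=1$. After possibly changing the sign of $v$, convexity gives $\varphi(\lambda v)\ge\lambda h/2$ for all $\lambda>1$. So $\varphi(\lambda v)\ge\lambda h/2-h$ for all real $\lambda$. By Hahn--Banach some $q\in S_h$ has $q\cdot v=h/2$. Since $0\in S_h$, this shows $S_h-S_h\supset\frac h2K^\circ$. Every planar convex body $S$ contains a translate of $\frac13(S-S)$, which completes the proof.\qed

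\subsection{The resistance bound (Lemma~\ref{l:res})}
Translate so that $x=0$, and write $K_n,S_n$ for the sets at height $h_n$. Let
\[
\psi(q)=\max_z\bigl(q\cdot z-\varphi(z)+\varphi(0)\bigr)\ge0,
\]
so that $S_n=\{\psi\le h_n\}$. For generic $q$ the maximum is attained at a single vertex $z(q)$. When $q$ moves along a generic segment with direction $a$, the vertex $z(q)$ follows a path in $G$ along which $a\cdot z$ increases. This path uses an interior edge $e$ exactly when $q$ crosses the segment $e^*$ joining the two slopes of $\varphi$ at $e$. The segment $e^*$ is perpendicular to $e$ and has length $w_e|e|$.

Put $E_n=\frac1{12}h_nK_n^\circ$, so that $|E_n|\asymp h_n/r_n$. By Lemma~\ref{l:geom}(d) there is $\bar q_n$ with $\bar q_n+2E_n\subset S_n$. Let the points $q_n'$ be independent and uniform on $\bar q_n+E_n$. For a large $n_1$, put
\[
q_{n_1}=q'_{n_1},\qquad q_n=\tfrac12(q_{n+1}+q'_n)\quad(n<n_1).
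\]
Then $q_n+E_n/2\subset S_n$, and $q_n$ has density at most $4/|E_n|$. Let $J_n$ be the expected flow along the path traced as $q$ moves from $q_{n+1}$ to $q_n$.

We first locate this path. Let $q=(1-s)q_{n+1}+sq_n'$ with $0\le s\le1/2$. By convexity, $\psi\le h_{n+1}+sh_n$ on
\[
q+\tfrac14E_{n+1}+sE_n\supset q+\tfrac1{48}(h_{n+1}+sh_n)K_n^\circ.
\]
Since $\psi\ge0$ and $z(q)=\nabla\psi(q)$, we get $z(q)\in48K_n$. Thus $J_n$ is supported on the set $\mathcal A_n$ of edges contained in $48K_n$. In the same way, $z(q_{n_1})=0$ when $n_1$ is large.

Write $\|J\|^2=\sum J_e^2/w_e$, summed over interior edges. We claim that
\begin{equation}\label{e:J}
\|J_n1_{\mathcal A_k}\|^2\le C\alpha_x(h_k,h_n)\,r_n\qquad(k\ge n).
\end{equation}
Condition on $q'=q'_n$. The segment passes through a point $b$ exactly when $q_{n+1}=q'+\lambda(b-q')$ for some $\lambda\in[1,2]$.

As $\alpha_x(h_{n+1},h_n)\ge1/2$, there is $v$ with $\|v\|_{x,h_n}=1$ and $\|v\|_{x,h_{n+1}}\le2$. The interval $I=v\cdot S_{n+1}$ has length at most $6h_{n+1}$. So for every $b$, the set of $\lambda\in[1,2]$ with $q'+\lambda(b-q')\in S_{n+1}$ has length at most
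\[
\omega(q')=\min\{1,\ 12h_{n+1}/\dist(v\cdot q',I)\}.
\]

Parametrize $e^*$ linearly by $b(\tau)$, $\tau\in[0,1]$, and let $j_e(\tau)\,d\tau$ be the conditional probability of crossing at $b(\tau)$. The map $(\tau,\lambda)\mapsto q_{n+1}$ has Jacobian $w_e|e\cdot(q_{n+1}-q')|$. Therefore
\[
j_e(\tau)\le C\,\omega(q')\,|E_{n+1}|^{-1}\,w_e\,|e\cdot(b(\tau)-q')|.
\]
The conditional flow has squared norm on $\mathcal A_k$ at most
\[
\sum_{e\in\mathcal A_k}\frac1{w_e}\int_0^1j_e^2\,d\tau\le\frac{C\omega(q')}{|E_{n+1}|}\,
\E\Bigl[\sum_{e\in\mathcal A_k\text{ used}}|e\cdot(q'-q_{n+1})|\Bigm|q'\Bigr].
\]
The path is monotone in the direction $q'-q_{n+1}\in3h_nK_n^\circ$. The inner sum is thus at most the range of this linear functional on $48K_k$, which is at most $Ch_n\alpha_x(h_k,h_n)$.

The variable $v\cdot q'$ has density at most $C/h_n$, so $\E\sqrt{\omega(q')}\le C\sqrt{h_{n+1}/h_n}$. Minkowski's inequality now gives \eqref{e:J}, because $h_{n+1}/|E_{n+1}|\asymp r_n$.

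By \eqref{e:J} and \eqref{e:alpha}, the flow $J=\sum J_n$ satisfies
\[
\|J\|^2\le C\sum_{n\le k}\sqrt{\alpha_x(h_k,h_n)r_nr_k}\le C\sum_{n\le k}2^{(n-k)/4}r_n^{1/4}r_k^{3/4}\le C\sum_nr_n.
\]
It carries unit mass from $x$ to the law of $z(q_0)$. The slopes $q$ for which $z(q)$ is an interior vertex form a bounded set. So if $h_0$ is large, $z(q_0)$ is an outer vertex with probability at least $1/2$.

The Green function $\mathsf g$ with pole $x$ vanishes at the outer vertices, has energy $R(x)$, and satisfies $\mathsf g\le\mathsf g(x)=R(x)$. Hence
\[
R(x)/2\le\mathsf g(x)-\E\,\mathsf g(z(q_0))\le\|J\|\sqrt{R(x)},
\]
which proves the lemma.\qed

\subsection{Good checkpoints (Lemma~\ref{l:doubling})}\label{s:doubling}
The difficulty is that a block may span arbitrarily many dyadic heights. Let $\gamma$ be a constant much smaller than $\delta^2$. Call a block \emph{long} if $h_{n+1}\le\gamma h_n$, and \emph{short} otherwise.

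Discard $(x,n)$ if block $n$ is short and block $n-1$ is long. In that case $(x,n-1)$ is kept and has comparable weight. So the kept checkpoints carry a fixed fraction of the total weight.

\smallskip
\emph{Claim.} Fix $y\in V_0$ and a block of $y$. Consider the kept checkpoints whose heights lie in this block and whose halos contain $y$. They can be split into $C(\delta,\gamma)$ groups such that, within a group, each core contains the centers of all members of equal or lower height.
\smallskip

For heights within a factor two of each other, this follows from Lemma~\ref{l:geom}(a,b) by covering with small translates of one unit ball. So we may ignore a bounded number of dyadic ranges of heights.

Translate and rescale so that $y=0$ and the block is $[\varepsilon,1]$. We need only consider heights $H\in(\varepsilon/\gamma,\gamma)$. If $(x,n)$ has such a height and block $n-1$ is short, then $\sigma_y(H,H/\gamma)\le1.03^4/2<0.6$. Two such intervals $[H,H/\gamma]$ cannot be disjoint, as $\sigma_y(\varepsilon,1)=1/2$. We may therefore ignore these heights too, and assume that block $n$ is long.

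Simultaneously diagonalize the John ellipses of $K_1(y)$ and $K_\varepsilon(y)$. Since $\alpha_y(\varepsilon,1)$ and $\beta_y(\varepsilon,1)$ are at least $1/2$, we obtain coordinates in which
\begin{equation}\label{e:normal}
\|v\|_{y,h}\asymp|v_1|+|v_2|/h
\end{equation}
for $h=1$ and $h=\varepsilon$. By Lemma~\ref{l:geom}(a), this holds throughout the block. In the rest of the proof of the claim, $c$ and $C$ do not depend on $\delta$ or $\gamma$.

Let $(x,n)$ be a remaining checkpoint, of height $H$. Then $|x_1|\le C\delta$ and $|x_2|\le C\delta H$. Its block is long, so $|K_h(x)|\le Ch$ for $\gamma H\le h\le H$. For the same reason, some vector $v$ has $\|v\|_{x,H}=1$ and $\|v\|_{x,\gamma H}\le2$.

Suppose that $|v_2|\ge H|v_1|$, so that $|v_2|\asymp H$. The line $x+\R v$ then meets the first axis at a point within distance $C\delta$ of both $x$ and $y$, measured in their respective norms at height $\gamma H$. For small $\delta$, Lemma~\ref{l:geom}(b) gives $\|v\|_{y,\gamma H}\le3$. This contradicts \eqref{e:normal} for small $\gamma$. Hence $|v_1|\asymp1$.

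The line therefore meets the second axis at a point $x^*=(0,a)$ with $|a|\le C\delta H$ and $\|x^*-x\|_{x,\gamma H}\le C\delta$. The body $K_{\gamma H}(x^*)$ contains $v/3$ and has area at most $C\gamma H$. So it omits $(0,t)$, where $t=C\gamma H$ with a larger $C$. It follows that the slope of $\varphi(0,\cdot)$ increases by at least $c$ on $[a-t,a+t]$.

All these intervals lie in the part of the second axis inside $K_1(y)/2$, where the total increase of the slope is at most $C$. So at most $C$ of them can be pairwise disjoint, and some set of $C$ points meets them all. Group the checkpoints according to such a point $b$ of the second axis, and according to the value of $x_1$ to within $\sqrt\gamma$.

Let $(x,n)$ belong to the group of $b$, and put $h=\sqrt\gamma H$. By Lemma~\ref{l:geom}(a), $\|(0,1)\|_{x,h}\le C/h$. Thus $\|b-x\|_{x,h}\le C(\delta+\sqrt\gamma)\le1/100$, and $x-b\in K_h(b)/50$. The center $x'$ of any lower member lies in $b+K_h(b)/50$ as well. Hence $x'-x\in K_h(x)$, and so $|(x'-x)\wedge v|\le Ch$. Consequently
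\[
x'-x=\lambda v+(0,\tau),\qquad|\lambda|\le C\sqrt\gamma,\quad|\tau|\le C\sqrt\gamma H.
\]
This gives $\|x'-x\|_{x,H}\le C\sqrt\gamma\le\delta$, and proves the claim. We now fix $\delta$ and $\gamma$.

\smallskip
Say that a checkpoint of height $H$ \emph{covers} a checkpoint $(x',n')$ of height $H'\le H$ if its core contains $x'$ and $\sigma_{x'}(H',H)\ge1/4$. A checkpoint of weight $r$ covers at most three checkpoints for each $x'$, and each of these has weight at most $Cr$.

Go through the kept checkpoints that are not good, by decreasing height, and select each one that is not covered by an earlier selection. Each group in the claim contains at most one selected checkpoint, since within a group $\sigma_{x'}(H',H)\ge1.03^{-4}\sigma_y(H',H)\ge1/4$. The total weight of the kept checkpoints that are not good is therefore at most
\[
C\sum_{\text{selected}}r\,\#\mathrm{core}\le\frac C\Lambda\sum_{y\in V_0}\ \sum_{\substack{\text{selected}\\ y\in\mathrm{halo}}}r\le\frac C\Lambda\sum_{y,k}r_k(y).
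\]
Taking $\Lambda$ large proves the lemma.\qed

\section{Failure in three dimensions (Theorem~\ref{t:3d}).}\label{s:3d}

For a finitely supported measure $\mu=\sum m_c\delta_{x_c}$, let $\mathbb G_\mu=\sum\sqrt{m_c}\,g_c(\delta_{x_c}-\mu)$, where the $g_c$ are independent standard Gaussians. This is the limit in law of $\sqrt N(\mu_N-\mu)$. In this section $\|\cdot\|$ denotes the Euclidean transport norm.

\begin{lemma}\label{l:example}
For every $A$ there is a finitely supported probability measure $\mu^0$ in some Euclidean space with $\tr\sqrt{\Cov\mu^0}\ge A\,\E\|\mathbb G_{\mu^0}\|>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:3d}]
Let $x_c$ be the distinct atoms of $\mu^0$, and take points $z_c\in\R^3$ in general position. Join each pair $z_c,z_{c'}$ by a segment, and delete from its middle an open interval of length $(\lambda|x_c-x_{c'}|)^{1/p}$. For small $\lambda$ this leaves disjoint stars $\Sigma_c\ni z_c$ with $\dist(\Sigma_c,\Sigma_{c'})^p=\lambda|x_c-x_{c'}|$.

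Let $X$ be a fine finite subset of the stars containing their centers and tips. Let $\mathsf d$ be the path metric on $X$ for the cost $|a-b|^p$. Since $p>1$, we can arrange that $\mathsf d(z_c,z_{c'})\le2\lambda|x_c-x_{c'}|$. Let $\mu$ have support $X$ and be sufficiently close to $\sum m_c\delta_{z_c}$.

Except on an event of exponentially small probability, $\mu_N-\mu$ is small compared with every atom of $\mu$. An optimal flow can then be realized as a coupling, so $W_p^p(\mu_N,\mu)=\|\mu_N-\mu\|_{\mathsf d}$. Therefore
\[
\lim_{N\to\infty}\sqrt N\,\cW_{N,p}(\mu)^p=\E\|\mathbb G_\mu\|_{\mathsf d}\le3\lambda\,\E\|\mathbb G_{\mu^0}\|.
\]

Put $F=\lambda x_c$ on $X\cap\Sigma_c$, so that $|F(a)-F(b)|\le|a-b|^p$ on $X$. The Whitney extension of $F$ is bounded and satisfies $|\nabla F|\le C_p\dist(\cdot,X)^{p-1}$. For any network, it follows that
\[
|F(y_i)-F(y_j)|\le C_pd_{ij}\bigl(d_{ij}+\dist(y_i,X)\bigr)^{p-1}.
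\]
Now \eqref{e:trace} and Young's inequality give
\[
N^{-1/2}\tr\sqrt{\Cov_\nu F}\le C_p\bigl(W_p(\mu,\nu)+\ell_p(\kappa)+\|\boldsymbol\delta\|_{W^{-1,p}(\kappa)}\bigr)^p.
\]
If the right side tends to zero, then $\nu\to\mu$. Hence $\liminf\sqrt N\,\cR_{N,p}(\mu)^p\ge c_p\lambda\tr\sqrt{\Cov\mu^0}$, and the theorem follows from Lemma~\ref{l:example}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:example}]
Let $P\ge2$ be an integer. A \emph{design} is a finite family of groups in a Euclidean space. A group $G$ has a weight $a_G>0$, a center $o_G$, a radius $b_G>0$, and $P$ points $x_c=o_G+b_Gv_c$. The vectors $v_c$, over all groups, are orthonormal. Let $\tilde g_c$ be $g_c$ minus the average of $g$ over its group. The \emph{demand} and the \emph{ratio} of the design are
\[
D=\sum_G\frac{a_G}P\sum_{c\in G}\tilde g_c\delta_{x_c},\qquad\phi=\frac{\E\|D\|}{\sum a_Gb_G}.
\]
We build designs for all $P$ at once. The sums $\sum a_G$ and $\sum a_Gb_G$, and a bound $B\ge1$ on all $|x_c|$ and $|o_G|$, will not depend on $P$. A single group has ratio at most $1$.

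Fix a large $Q$, and put $\varepsilon=e^{-Q}$. From a design of ratio $\phi$ we shall construct one of ratio at most
\begin{equation}\label{e:rec}
(1-\varepsilon/2)\phi+\varepsilon\sqrt{6/Q}.
\end{equation}
Normalize so that $\sum a_G=\sum a_Gb_G=1$, and put $\beta=1/(16B^2)$.

\emph{The gadget.} Form the directed graph with edges $s\to p_G\to c\to q_G\to t$, for all $G$ and $c\in G$. Give these vertices the levels $0$, $\frac12-\beta b_G$, $\frac12$, $\frac12+\beta b_G$, $1$, and the displacements $z=0,\,o_G,\,x_c,\,o_G,\,0$. The length $l_e$ of an edge is its difference in level. Its share $\theta_e$ is $a_G/P$ if it is incident to some $c$ (an \emph{inner} edge), and $a_G$ otherwise. Then
\[
\sum\theta_e=4,\quad\sum\theta_el_e=1,\quad\sum_{\text{inner}}\theta_el_e=2\beta,\quad\sum\theta_e\frac{|\nabla_ez|^2}{l_e}\le\frac3\beta.
\]

\emph{The new design.} Start from one edge of length and share $1$, with both endpoints at the origin. In each of $L$ rounds, replace every edge $e$ by a copy of the gadget, multiplying lengths by $l_e$ and shares by $\theta_e$. Place each new vertex at the point of the segment $e$ given by its level, displaced by $l_ez$ in a fresh orthogonal copy of the space.

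Each replacement creates a translate of the old design, scaled by $l_e$. Give its groups the weights $\theta_ea_G$. All these groups together form the new design, which has $\sum a_Gb_G=L$. Let $|e|$ denote Euclidean length. By orthogonality, the final edges satisfy $\sum\theta_e|e|^2/l_e\le3L/\beta$. Hence $\sum\theta_e|e|\le\sqrt{3L/\beta}$.

\emph{The flow.} Put $\gamma^2=Q/(2\beta L)$, and give the initial edge the multiplier $M=1$. When $e$ is replaced, its outer edges inherit $M_e$. The edges $p_G\to c$ and $c\to q_G$ receive $M_e(1-\gamma\tilde g_c)$ and $M_e(1+\gamma\tilde g_c)$ respectively.

Then $\E M_e=1$, and in every round $\sum\theta_el_e\E M_e^2\le(1+2\beta\gamma^2)^L\le e^Q$. Also $\E|M_e|\le(1+6\gamma^4)^L\le2$ for large $L$.

Send the flow $\frac\varepsilon{2\gamma}\theta_eM_e$ along each final edge. Its expected cost is at most $\varepsilon L\sqrt{6/Q}$. In the copy that replaced $e$, it routes $\varepsilon M_e$ times the demand of that copy. It has no other divergence, since the two initial endpoints coincide.

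The multiplier $M_e$ is independent of that demand. The remainder can thus be routed within the copies, at an expected cost per round of
\[
\phi\sum\theta_el_e\E|1-\varepsilon M_e|\le\phi\,(1-2\varepsilon+\varepsilon^2e^Q)^{1/2}\le(1-\varepsilon/2)\phi.
\]
This proves \eqref{e:rec}. Iterating it gives designs with ratio at most $5/\sqrt Q$.

\emph{The measure.} Normalize such a design as before. Let $\mu^0$ give $x_c$ the mass $(a_G/(PZ))^2$, where $Z$ is a normalizing constant. The group averages of $g$ have standard deviation $P^{-1/2}$, so
\[
Z\,\E\|\mathbb G_{\mu^0}\|\le5/\sqrt Q+2B/\sqrt P.
\]
On the other hand, $Z\tr\sqrt{\Cov\mu^0}$ is the norm $\|\cdot\|_*$ of the matrix with columns $\frac{a_G}P(x_c-\bar x)$, where $\bar x$ is the mean of $\mu^0$. Test it against the contraction with columns $v_c-\frac1P\sum_{c'\in G}v_{c'}$. This shows that it is at least $1-1/P$. Choose $Q$, and then $P$, large.
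\end{proof}

\appendix
\section{The upper bound in Theorem~\ref{t:main}.}

The next lemma is a version for jump kernels of the usual comparison between Wasserstein distances and negative Sobolev norms (see~\cite{Pey} for $p=2$).

\begin{lemma}\label{l:upper}
Fix a network in $\R^d$. Let $a_{ij}$ be real and antisymmetric, and suppose that $\xi_i=\sum_j\kappa_{ij}a_{ij}\ge-1$. Then $\nu'=\frac1N\sum(1+\xi_i)\delta_{y_i}$ satisfies
\[
W_p(\nu',\nu)\le C_p\bigl(\ell_p(\kappa)+\|a\|_{p,\kappa}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\nu''=(\nu+\nu')/2$. Convexity gives $W_p(\nu',\nu'')\le2^{-1/p}W_p(\nu',\nu)$, so it suffices to bound $W_p(\nu'',\nu)$.

For $s\in[0,1]$ put $q_i(s)=1+(1-s)\xi_i/2\ge1/2$. Consider the Markov chain with initial law $q(0)/N$ and jump rates $\kappa_{ij}a_{ij}^+/(2q_i(s))$. Its law at time $s$ is $q(s)/N$, so it couples $\nu''$ to $\nu$.

Let $A_s$ be the distance it has traveled. A jump of length $d$ increases $A^p$ by at most $C_p(A^{p-1}d+d^p)$. By Young's inequality, Jensen's inequality and $\sum_j\kappa_{ij}\le1$,
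\[
\frac d{ds}\E A_s^p\le C_p\E A_s^p+\frac{C_p}N\sum_{i,j}\kappa_{ij}d_{ij}^p\bigl(|a_{ij}|^p+|a_{ij}|\bigr).
\]
Since $|a|\le1+|a|^p$, Gr\"onwall's inequality completes the proof.
\end{proof}

Now let $U$ be antisymmetric with $\sum_j\kappa_{ij}U_{ij}=\Pi\be_i$. Let $\xi$ be the vector of centered counts of $N$ samples from $\nu$, and put $a_{ij}=U_{ij}\cdot\xi$. Then $\sum_j\kappa_{ij}a_{ij}=\xi_i$. Moreover $\E|a_{ij}|^p\le C_p|U_{ij}|^p$, by a variance computation for $p\le2$ and by Rosenthal's inequality for $p>2$. Lemma~\ref{l:upper} gives
\[
\cW_{N,p}(\nu)\le C_p\bigl(\ell_p(\kappa)+\|U\|_{p,\kappa}\bigr).
\]
Combining this with \eqref{e:stable} and taking the infimum yields $\cW_{N,p}(\mu)\le C_p\cR_{N,p}(\mu)$.

\begin{thebibliography}{99}
\bibitem{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady, On optimal matchings, \emph{Combinatorica} 4 (1984).
\bibitem{AST} L.~Ambrosio, F.~Stra and D.~Trevisan, A PDE approach to a 2-dimensional matching problem, \emph{Probab. Theory Related Fields} 173 (2019).
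\bibitem{BCLR} M.~Basok, D.~Chelkak, B.~Laslier and M.~Russkikh, Harmonic functions on Tutte embeddings and linearized Monge--Amp\`ere equation, preprint (2025).
\bibitem{BL19} S.~Bobkov and M.~Ledoux, One-dimensional empirical measures, order statistics, and Kantorovich transport distances, \emph{Mem. Amer. Math. Soc.} 261 (2019).
\bibitem{BL21} S.~Bobkov and M.~Ledoux, A simple Fourier analytic proof of the AKT optimal matching theorem, \emph{Ann. Appl. Probab.} 31 (2021).
\bibitem{CG} L.~Caffarelli and C.~Guti\'errez, Properties of the solutions of the linearized Monge--Amp\`ere equation, \emph{Amer. J. Math.} 119 (1997).
\bibitem{CLPS} S.~Caracciolo, C.~Lucibello, G.~Parisi and G.~Sicuro, Scaling hypothesis for the Euclidean bipartite matching problem, \emph{Phys. Rev. E} 90 (2014).
\bibitem{dBGM} E.~del Barrio, E.~Gin\'e and C.~Matr\'an, Central limit theorems for the Wasserstein distance between the empirical and the true distributions, \emph{Ann. Probab.} 27 (1999).
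\bibitem{DSS} S.~Dereich, M.~Scheutzow and R.~Schottstedt, Constructive quantization: approximation by empirical measures, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).
\bibitem{FMST} V.~Feldman, A.~McMillan, S.~Sivakumar and K.~Talwar, Instance-optimal private density estimation in the Wasserstein distance, arXiv:2406.19566.
\bibitem{FG} N.~Fournier and A.~Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, \emph{Probab. Theory Related Fields} 162 (2015).
\bibitem{GS} S.~Gass and T.~Saaty, The computational algorithm for the parametric objective function, \emph{Naval Res. Logist. Quart.} 2 (1955).
\bibitem{GZ} E.~Gin\'e and J.~Zinn, Empirical processes indexed by Lipschitz functions, \emph{Ann. Probab.} 14 (1986).
\bibitem{IV} G.~Iyer and R.~Venkatraman, Convergence of empirical measures for i.i.d.\ samples in $W^{-\alpha,p}$, arXiv preprint (2025).
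\bibitem{KPR} P.~Klein, S.~Plotkin and S.~Rao, Excluded minors, network decomposition, and multicommodity flow, \emph{Proc. STOC} (1993).
\bibitem{Mac} A.~M.~Macbeath, A theorem on non-homogeneous lattices, \emph{Ann. of Math.} 56 (1952).
\bibitem{Pey} R.~Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).
\bibitem{Rab} Y.~Rabinovich, On average distortion of embedding metrics into the line, \emph{Discrete Comput. Geom.} 39 (2008).
\bibitem{RG} J.~Richter-Gebert, \emph{Realization Spaces of Polytopes}, Lecture Notes in Math. 1643, Springer, 1996.
\bibitem{Tal92} M.~Talagrand, The Ajtai--Koml\'os--Tusn\'ady matching theorem for general measures, in \emph{Probability in Banach Spaces 8}, Birkh\"auser, 1992.
\bibitem{Tal21} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed., Springer, 2021.
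\bibitem{Tut} W.~T.~Tutte, How to draw a graph, \emph{Proc. London Math. Soc.} 13 (1963).
\bibitem{WB} J.~Weed and F.~Bach, Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance, \emph{Bernoulli} 25 (2019).
\end{thebibliography}
\end{document}
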